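\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dn}{\partial_{\vec n}}

\begin{document}

\title{A rigidity theorem for hydrostatic solutions of the\\ Stokes--Cahn--Hilliard--Oono equations with quartic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when a binary mixture can evolve without setting the fluid in motion. The model is the unforced Stokes--Cahn--Hilliard--Oono system with the quartic double well potential and Oono coefficient $\alpha\ge0$. It is posed in a smooth bounded connected domain in two or three dimensions, with no-slip and Neumann conditions. We prove that the velocity of a strong solution can vanish on a time interval in only three situations: the order parameter is spatially constant; $\alpha=0$ and it is an equilibrium; or the domain is a ball or a spherical shell and it is radial. For $\alpha>0$ and all other such domains, we deduce that the flow dies out only if the pattern disappears. This happens for all initial data when $\alpha$ is at or above an explicit threshold, and only for a meagre set of data below it. In the same setting, the cost of holding a pattern in still fluid with bounded forces grows at least linearly with the time horizon.
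\end{abstract}

\section{Introduction}
We consider two incompressible fluids in a smooth bounded connected domain $\Omega\subset\mathbb R^n$ $(n=2,3)$, governed by
\begin{subequations}\label{P}
\begin{align}
\partial_tv-\mu\Delta v+\nabla p&=-\lambda u\nabla w+\theta,\qquad \nabla\cdot v=0&&\text{in }(0,\infty)\times\Omega,\label{Pa}\\
\partial_tu+v\cdot\nabla u+\alpha u&=\Delta w,\qquad w=-\Delta u+f(u)&&\text{in }(0,\infty)\times\Omega,\label{Pb}\\
v=0,\qquad \dn u&=\dn w=0&&\text{on }(0,\infty)\times\partial\Omega,\\
v(0)=v_0,\qquad u(0)&=u_0&&\text{in }\Omega.
\end{align}
\end{subequations}
We refer to this system as $(\mathcal P)$. The unknowns are the velocity $v$, the pressure $p$, the order parameter $u$ and the chemical potential $w$. The force $\theta$ is a control, $\vec n$ is the outer normal, and $f=F'$ with $F(u)=\frac14(u^2-1)^2$. The term $\alpha u$ goes back to \cite{OP}. In \cite{Kundu}, Kundu studies the minimization of
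\begin{equation}\label{cost}
J(\theta)=\frac12\int_0^T\Big(\|v-v_d\|_{L^2}^2+\|u-u_d\|_{L^2}^2+\beta\|\theta\|_{L^2}^2\Big)\,dt,\qquad\beta>0,
\end{equation}
subject to $(\mathcal P)$ and to box constraints, and derives first-order optimality conditions.

Suppose that the fluid is meant to stay at rest, so that $v_d=0$. Which targets $u_d$ can be followed at no cost? They are the solutions of the Cahn--Hilliard--Oono equation whose surface tension force $u\nabla w$ is a gradient at every time. Thus the question is when the model without flow gives an exact solution of the model with flow.

For $\alpha=0$, every equilibrium has this property, because $w$ is constant. For $\alpha>0$ the question is not obvious even for equilibria. They satisfy $\Delta w=\alpha u$, so $w$ is not constant unless $u=0$. The reason is that the long range part of the free energy acts in \eqref{Pb} but exerts no force in \eqref{Pa}.

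In \cite{BGM} and \cite{MT}, the authors analyse the Navier--Stokes version of $(\mathcal P)$. In \cite{HW}, He and Wu point out that no Lyapunov functional is known for that system, and that this obstructs the study of convergence to equilibrium. They work instead with a thermodynamically consistent variant. Flow in reacting mixtures of this kind is studied numerically in \cite{FY} and \cite{Datt}, and the latter reports spatiotemporal chaos.

Our question is also an overdetermined problem in the tradition of Serrin \cite{Serrin}. In \cite{Ale} and \cite{MS}, the authors characterize balls through stationary level surfaces of solutions of the heat equation; see \cite{CP} for a recent related result. We borrow from \cite{MS} the strategy of reading curvature from an expansion and then applying a theorem of Alexandrov. At a fixed time and for $n=2$, our condition is the equation $\nabla u\wedge\nabla\Delta u=0$ for steady Euler stream functions. In \cite{EHSX}, the authors classify its analytic solutions that are constant on the boundary of a simply connected analytic domain. We use their observation that a fractional power in the relation between two functions is incompatible with a regular point on the same level set. To our knowledge, the solutions of $(\mathcal P)$ with $v=0$ have not been classified before, for $\alpha>0$ or for $\alpha=0$.

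Our main result, Theorem \ref{main}, gives this classification for strong solutions with $\theta=0$. Apart from spatially constant solutions, and equilibria when $\alpha=0$, the fluid can rest during a time interval only if $\Omega$ is a ball or a spherical shell and $u$ is radial. The boundary must be smooth, but it need not be analytic, convex or connected, and no sign or size condition is imposed on $u$. In the proof we first show that $\nabla u$ vanishes on the strictly convex part of $\partial\Omega$. There we expand one of $u,w$ in half-integer powers of the other. A fractional term in this expansion detects the mean curvature, and the same term forces $\nabla u$ to vanish on a whole component of $\partial\Omega$.

Section 2 collects the properties of $(\mathcal P)$ and of its linearization that we need. Section 3 proves the classification. It then treats the long time behaviour and the cost \eqref{cost} when $\alpha>0$ and $\Omega$ is neither a ball nor a shell.

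\section{Well-posedness of $(\mathcal P)$}
We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\bar u$ for the mean of $u$. Let $\mathcal H$ and $\mathcal V$ be the closures of the divergence free test fields in $L^2(\Omega)^n$ and $H^1_0(\Omega)^n$. Let $P$ be the Leray projector, $A$ the Stokes operator and $\Delta_N$ the Neumann Laplacian. The operator
\[
\A=\operatorname{diag}\big(\mu A,(1-\Delta_N)^2\big)\quad\text{in}\quad\X=\mathcal H\times H^1(\Omega)
\]
is positive and self-adjoint, with compact inverse. Our phase space is
\[
\Y=D(\A^{1/2})=\mathcal V\times\{u\in H^3(\Omega):\dn u=0\},\qquad\|U\|_\Y=\|\A^{1/2}U\|_\X .
\]
A \emph{shell} is the region between two concentric spheres (circles if $n=2$). We use the following assumptions.
\begin{enumerate}
\item[(A1)] $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and connected, with $C^\infty$ boundary.
\item[(A2)] $\mu,\lambda>0$, $\alpha\ge0$, $f(u)=u^3-u$ and $U_0=(v_0,u_0)\in\Y$.
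\item[(A3)] $\alpha>0$, and $\Omega$ is neither a ball nor a shell.
\end{enumerate}
Assumptions (A1) and (A2) hold throughout. Assumption (A3) is used only in Section \ref{sec:cons}.

\subsection{Strong solution and basic properties}
The fields $u\nabla w$ and $\Delta u\nabla u$ differ by a gradient. Hence $(\mathcal P)$ is the following equation for $U=(v,u)$:
\begin{equation}\label{abs}
U'+\A U=\N(U)+(\theta,0),
\end{equation}
where
\[
\N(U)=\big(-\lambda P(\Delta u\nabla u),\ -v\cdot\nabla u+\Delta f(u)-2\Delta u+(1-\alpha)u\big).
\]

\begin{definition}
A strong solution of $(\mathcal P)$ is a solution of \eqref{abs} with $U(0)=U_0$ that belongs to $C([0,T];\Y)\cap L^2(0,T;D(\A))\cap H^1(0,T;\X)$ for every $T>0$.
\end{definition}

The next result is of a standard kind. We include it to have bounds that are uniform in time.

\begin{thm}\label{wp}
Assume (A1) and (A2), and let $\theta\in L^2_{\rm loc}([0,\infty);\mathcal H)$.
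\begin{enumerate}
\item[(i)] There is a unique strong solution, and $\bar u(t)=e^{-\alpha t}\bar u_0$. The map $(U_0,\theta)\mapsto U$ is continuous from $\Y\times L^2(0,T;\mathcal H)$ to $C([0,T];\Y)$.
\item[(ii)] If $\alpha>0$ and $\|\theta(t)\|\le M$ a.e., then $\{U(t):t\ge1\}$ lies in a compact subset of $\Y$ which depends on $(U_0,\theta)$ only through $\|U_0\|_\Y$ and $M$.
\item[(iii)] For $\theta=0$, write $U(t)=S(t)U_0$. The map $(t,U_0)\mapsto S(t)U_0$ is real analytic from $(0,\infty)\times\Y$ to $\Y$.
\end{enumerate}
\end{thm}

\begin{proof}
Step 1: Since $n\le3$, $\N$ is a continuous polynomial map from $\Y$ to $\X$. The inequalities $\|u^3\|_{H^3}\le C\|u\|_{L^\infty}^2\|u\|_{H^3}$ and $\|u\|_{L^\infty}^2\le C\|u\|_{H^1}\|u\|_{H^2}$ give
\begin{equation}\label{Nbound}
\|\N(U)\|_\X\le C(1+\|u\|_{H^1})(1+\|U\|_\Y)\|U\|_\Y .
\end{equation}
Solutions of the linear equation $U'+\A U=G$ satisfy
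\begin{equation}\label{lin}
\frac d{dt}\|U\|_\Y^2+\|\A U\|_\X^2\le\|G\|_\X^2 .
\end{equation}
The contraction principle and Gronwall's inequality therefore give existence, uniqueness and continuous dependence for as long as $\|U\|_\Y$ stays bounded. Integrating \eqref{Pb} over $\Omega$ gives the formula for $\bar u$.

Step 2: Put $\mathcal E=\frac12\|v\|^2+\lambda\int_\Omega(\frac12|\nabla u|^2+F(u))\,dx$. Testing the equations by $v$ and $\lambda w$ yields
\[
\mathcal E'+\mu\|\nabla v\|^2+\lambda\|\nabla w\|^2+\alpha\lambda\int_\Omega(|\nabla u|^2+u^4-u^2)\,dx=\int_\Omega\theta\cdot v\,dx .
\]
Hence
\[
\mathcal E'+c_0\mathcal E+\frac\mu2\|\nabla v\|^2+\lambda\|\nabla w\|^2\le C(1+\|\theta\|^2),
\]
where $c_0\ge0$, and $c_0>0$ if $\alpha>0$. This bounds $\|u\|_{H^1}$ on finite intervals. It follows that $\|\nabla\Delta u\|\le\|\nabla w\|+C(1+\|u\|_{H^2})$, and by interpolation $\|u\|_{H^3}\le C(1+\|\nabla w\|)$. Thus $\int_t^{t+1}\|U\|_\Y^2$ is bounded as well. By \eqref{Nbound} and \eqref{lin},
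\[
\frac d{dt}\|U\|_\Y^2\le C(1+\|U\|_\Y^2)\|U\|_\Y^2+C\|\theta\|^2,
\]
and Gronwall's inequality completes the proof of (i).

Step 3: In case (ii), the bounds of Step 2 are uniform in $t$. The uniform Gronwall lemma \cite[Chapter III]{Temam} then bounds $U$ in $\Y$ for all times. Duhamel's formula bounds $U(t)$, $t\ge1$, in $D(\A^{3/4})$, which is compactly embedded in $\Y$. Part (iii) is the analytic dependence theorem for equations with a sectorial linear part and an analytic nonlinearity \cite[Section 3.4]{Henry}.
\end{proof}

\subsection{Uniqueness properties of the linearized system}\label{sec:lin}
We quote two known results.

\emph{Unique continuation} \cite{SS}. Let $I_0$ be an open interval and $O\subset\mathbb R^n$ a connected open set. Let $D\in C^\infty(I_0\times O)$ satisfy, locally,
\[
|\partial_tD+\Delta^2D|\le C(|D|+|\nabla D|+|\nabla^2D|).
\]
If $D=0$ on $I_0\times\omega$ for a nonempty open set $\omega\subset O$, then $D=0$ on $I_0\times O$. This also follows by applying the Carleman estimate of \cite{GK} to a spatial cut-off of $D$.

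\emph{Backward uniqueness} \cite{BT}, \cite[Section III.6]{Temam}. Let $\Lambda$ be a positive self-adjoint operator in a Hilbert space $\mathcal Z$. Let $W\in L^2(0,T;D(\Lambda))\cap H^1(0,T;\mathcal Z)$ satisfy $\|W'+\Lambda W\|_{\mathcal Z}\le C\|\Lambda^{1/2}W\|_{\mathcal Z}$. If $W(T)=0$, then $W\equiv0$.

Near the boundary we write $x=y-s\vec n(y)$, with $y\in\partial\Omega$ and $s\ge0$. In these coordinates
\begin{equation}\label{lap}
\Delta=\partial_s^2+\big(h(y)+O(s)\big)\partial_s+\Delta_s ,
\end{equation}
where $\Delta_s$ contains only $y$-derivatives and $-h$ is the sum of the principal curvatures.

Along an open set $\Gamma\subset\partial\Omega$, we identify a smooth function with its formal Taylor series in $s$. The symbol $O(s^j)$ means that the coefficients of order less than $j$ vanish identically. It is preserved by $\partial_t$ and by $y$-derivatives. By \eqref{lap}, for each series $g$ there is a unique series $\G g=O(s^2)$ with $\Delta\G g=g$. The operator $\G$ does not depend on $t$, and
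\begin{equation}\label{Glead}
\G\big(g_j(y)s^j+O(s^{j+1})\big)=\frac{g_j(y)s^{j+2}}{(j+1)(j+2)}+O(s^{j+3}).
\end{equation}

\begin{lemma}\label{cauchy}
Let $D,E,q\in C^\infty(I_0\times\overline\Omega)$ satisfy
\[
\partial_tD+\alpha D=\Delta E,\qquad E=-\Delta D+qD .
\]
Suppose that $D=E=\dn D=\dn E=0$ on $I_0\times\Gamma$ for a nonempty open set $\Gamma\subset\partial\Omega$. Then $D=0$ on $I_0\times\Omega$.
\end{lemma}

\begin{proof}
Along $\Gamma$ we have $D=\G(qD-E)$ and $E=\G(\partial_tD+\alpha D)$. By \eqref{Glead} and induction, $D$ and $E$ vanish to infinite order on $I_0\times\Gamma$. The extension of $D$ by zero across $\Gamma$ is therefore smooth, and unique continuation applies to it.
\end{proof}

\begin{lemma}\label{dense}
For every $T>0$ and $U_0\in\Y$, the derivative of $S(T)$ at $U_0$ has dense range in $\Y$.
\end{lemma}

\begin{proof}
The derivative maps $Z(0)$ to $Z(T)$, where $Z'+\A Z=\mathcal B(t)Z$. Here $\mathcal B(t)=\N'(S(t)U_0)$ is bounded from $\Y$ to $\X$, uniformly on $[0,T]$. Let $\Y^*$ be the dual of $\Y$ with pivot space $\X$. Then $\A$ extends to a positive self-adjoint operator in $\Y^*$, with domain $\Y$ and form domain $\X$, and $\|\mathcal B(t)^*W\|_{\Y^*}\le C\|W\|_\X$.

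Let $W_T\in\Y^*$ annihilate the range. The adjoint problem
\[
-W'+\A W=\mathcal B(t)^*W,\qquad W(T)=W_T,
\]
has a solution in $C([0,T];\Y^*)\cap L^2(0,T;\X)$. This solution belongs to $L^2(0,T';\Y)\cap H^1(0,T';\Y^*)$ for every $T'<T$. The pairing $\langle W,Z\rangle$ is constant in time, so $W(0)=0$. Backward uniqueness in $\Y^*$, with time reversed, gives $W=0$ on $[0,T)$. Hence $W_T=0$.
\end{proof}

\section{Rigidity of hydrostatic solutions}
\begin{definition}
A strong solution with $\theta=0$ is \emph{hydrostatic} if $v\equiv0$. It is \emph{trivial} if, in addition, either $u=e^{-\alpha t}\bar u_0$, or $\alpha=0$ and $\partial_tu=0$.
\end{definition}

By Theorem \ref{wp}(iii), each of these identities holds for all times once it holds on some time interval.

Let $I=(0,\infty)$. A hydrostatic solution satisfies
\begin{equation}\label{CHO}
\Delta w=\partial_tu+\alpha u,\qquad\Delta u=f(u)-w,\qquad\dn u=\dn w=0,
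\end{equation}
and $u\in C^\infty(I;H^3(\Omega))$. Elliptic regularity, applied alternately to the two Neumann problems, gives $u,w\in C^\infty(I\times\overline\Omega)$. The curl of \eqref{Pa} is
\begin{equation}\label{wedge}
\nabla u\wedge\nabla w=0 .
\end{equation}
In particular $\partial_su\,\nabla_yw=\partial_sw\,\nabla_yu$. Differentiating this in $s$ at $s=0$, we obtain
\begin{equation}\label{bw}
\partial_s^2u\,\nabla_yw=\partial_s^2w\,\nabla_yu\qquad\text{on }I\times\partial\Omega .
\end{equation}

We shall use the following elementary fact several times.
\begin{enumerate}
\item[(F)] Let $\varphi,\zeta$ be smooth up to the boundary, with $\nabla\varphi\wedge\nabla\zeta=0$. Suppose that the tangential gradient of $\varphi$ is nonzero at $y_0\in\partial\Omega$. Then $\zeta=Z(\varphi)$ near $y_0$, where $Z$ is smooth on an open interval containing $\varphi(y_0)$. Every value in this interval is taken by $\varphi$ at a boundary point near $y_0$.
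\end{enumerate}
To see this, take $s$ and $\varphi$ as two of the coordinates of a half box around $y_0$. The same statement holds with $t$ as a parameter.

In Sections \ref{sec:convex} and \ref{sec:exp}, $u$ denotes a nontrivial hydrostatic solution.

\subsection{Study of the strictly convex boundary}\label{sec:convex}
\begin{lemma}\label{convex}
If the second fundamental form of $\partial\Omega$ is definite at $y_0$, then $\nabla u(t,y_0)=0$ for all $t\in I$.
\end{lemma}

\begin{proof}
Suppose that $\nabla u(t_0,y_0)\ne0$. This vector is tangential. Differentiating $\dn u=0$ along it gives the classical identity
\[
\dn|\nabla u|^2=-2\,\mathrm{II}(\nabla u,\nabla u),
\]
used for instance in \cite{CH}. Thus $\dn|\nabla u|^2\ne0$ at boundary points near $(t_0,y_0)$.

By (F), near $(t_0,y_0)$ we have $w=W(t,u)$, and so $\Delta u=\Phi(t,u)$ with $\Phi=f-W$. For any smooth function $g(t,u)$,
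\[
\dn\Delta[g(t,u)]=\dn\big(g_{uu}|\nabla u|^2+g_u\Phi\big)=g_{uu}\,\dn|\nabla u|^2 .
\]
Therefore $\dn\Delta[g(t,u)]=0$ implies that $g_{uu}=0$ near $(t_0,u(t_0,y_0))$.

We apply this twice. First, $\dn\Delta w=(\partial_t+\alpha)\dn u=0$, so $W=k(t)u+l(t)$. Then \eqref{CHO} gives $\partial_tu=k\Phi-\alpha u$, which is again a function of $(t,u)$. Second, $\dn\Delta\partial_tu=\partial_t\dn(f(u)-w)=0$, so $k\Phi_{uu}=6ku=0$. Hence $k=0$.

We now have $\partial_tu=-\alpha u$ and $\Delta u=u^3-u-l(t)$ near $(t_0,y_0)$. Applying $\partial_t+\alpha$ to the last equation gives
\[
2\alpha u^3=-l'-\alpha l .
\]
Since $\nabla u\neq0$, this forces $\alpha=0$. Then $\partial_tu$ and $\partial_tw$ vanish near $(t_0,y_0)$. Lemma \ref{cauchy}, with $(D,E)=(\partial_tu,\partial_tw)$ and $q=f'(u)$, shows that $u$ is trivial. This is a contradiction.
\end{proof}

\subsection{Expansion at the critical boundary}\label{sec:exp}
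Let $\Sigma$ be the interior, relative to $\partial\Omega$, of the set
\[
\{y\in\partial\Omega:\nabla u(t,y)=0\text{ for all }t\in I\}.
\]
We need three auxiliary lemmas before we can describe $\Sigma$.

Let $\varphi,\zeta$ be smooth functions with $\dn\varphi=0$. Near boundary points where $\partial_s^2\varphi>0$, the function
\[
\sigma(s,y)=\sqrt{2\big(\varphi(s,y)-\varphi(0,y)\big)}
\]
is smooth for $s\ge0$, and $(\sigma,y)$ are coordinates. We denote by $[\zeta:\varphi]_j(y)$ the coefficient of $\sigma^j$ in the Taylor series of $\zeta$ in these coordinates. It is continuous in $y$, and in $(t,y)$ when $\varphi$ and $\zeta$ depend smoothly on $t$.

\begin{lemma}\label{odd}
In this situation, suppose that $\nabla\varphi\wedge\nabla\zeta=0$.
\begin{enumerate}
\item[(i)] If $\varphi=0$ on a connected open set $\Gamma\subset\partial\Omega$, then each $[\zeta:\varphi]_j$ is constant on $\Gamma$.
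\item[(ii)] If $[\zeta:\varphi]_j(y)\ne0$ for some odd $j$, then $\nabla\varphi(y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $\varphi=\sigma^2/2$, so $\nabla_y\zeta=0$ in the coordinates $(\sigma,y)$. For (ii), suppose that $\nabla\varphi(y)\ne0$. By (F), along the normal at $y$ we have $\zeta=Z(\varphi(0,y)+\sigma^2/2)$ with $Z$ smooth. This Taylor series is even in $\sigma$.
\end{proof}

Next we introduce two series that depend only on the geometry. By \eqref{lap},
\begin{equation}\label{psichi}
\psi:=\G1=\frac{s^2}2-\frac h6s^3+O(s^4),\qquad\chi:=|\nabla\psi|^2-2\psi=-\frac23hs^3+O(s^4).
\end{equation}
Below, $\G\psi^j$ stands for $\G(\psi^j)$.

\begin{lemma}\label{table}
Each series in the following table has the form $e_0\psi^{j+1}-e_1\psi^j\chi+O(s^{2j+4})$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|cc|cccc|c}
&\G\psi&\G^2\psi&\G\psi^2&\G^3\psi&\G^2\psi^2&\G(\psi\G\psi)&\G\psi^3&\G^2\psi^3\\\hline
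j&1&2&2&3&3&3&3&4\\
e_0&\frac16&\frac1{90}&\frac1{15}&\frac1{2520}&\frac1{420}&\frac1{168}&\frac1{28}&\frac1{1260}\\
e_1&\frac1{30}&\frac1{210}&\frac4{210}&\frac1{3780}&\frac5{3780}&\frac{11}{3780}&\frac{45}{3780}&\frac1{1980}
\end{array}
\]
\end{lemma}

\begin{proof}
For $j\ge1$, the chain rule and \eqref{Glead} give
\begin{gather*}
\Delta\psi^{j+1}=(j+1)(2j+1)\psi^j+j(j+1)\psi^{j-1}\chi,\\
\G(\psi^{j-1}\chi)=\frac{\psi^j\chi}{(j+1)(2j+3)}+O(s^{2j+4}).
\end{gather*}
Hence, if $g=e_0\psi^j-e_1\psi^{j-1}\chi+O(s^{2j+2})$, then
\[
\G g=\frac{e_0\,\psi^{j+1}}{(j+1)(2j+1)}-\Big(e_1+\frac{je_0}{2j+1}\Big)\frac{\psi^j\chi}{(j+1)(2j+3)}+O(s^{2j+4}).
\]
Every column follows from this rule.
\end{proof}

The third lemma handles the case in which the first two fractional terms cancel.

\begin{lemma}\label{ode}
Let $\alpha\ge0$. Let $a,c,k$ be smooth, nowhere vanishing functions on an open interval, and put $m=3c^2-1-k$. Suppose that
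\begin{equation}\label{odes}
c'=ka-\alpha c,\qquad a'=(km-\alpha)a,\qquad m'=12kca .
\end{equation}
Then $K=3m+5k+50\big(\frac ac+\frac\alpha k\big)$ is not constant.
\end{lemma}

\begin{proof}
Put $\xi=c^2$, $r=a/c$ and $z=r+\alpha/k$. Introduce a new time by $d\tau=2\xi\,dt$, and denote $\tau$-derivatives by a dot. Then \eqref{odes} gives
\[
\dot\xi=kz-2\alpha,\qquad\dot m=6kr,\qquad\dot k=-3kz,\qquad\dot z=\frac{kr(m-r)}{2\xi}+\frac{3\alpha z}k .
\]
Suppose that $K=9\xi-3+2k+50z$ is constant. Since $3\dot\xi+\dot k=-6\alpha$, there are constants $C_0,C_1$ such that
\begin{equation}\label{affine}
3\xi=-k-6\alpha\tau+C_0,\qquad50z=k+18\alpha\tau+C_1 .
\end{equation}
Thus $50\dot z=18\alpha-3kz$. Comparing the two expressions for $\dot z$ and using $kr=kz-\alpha$, we find
\begin{equation}\label{poly}
25(kz-\alpha)(km-kz+\alpha)+\xi\,(3k^2z-18\alpha k+150\alpha z)=0 .
\end{equation}

Let $\alpha=0$. Then $z=r\ne0$, and \eqref{poly} reduces to $25(m-z)+3\xi=0$. Its derivative is $(150+\frac32+3)kz=0$, which is impossible.

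Let $\alpha>0$. The function $\eta=1/k$ solves the linear equation
\[
\dot\eta=\tfrac3{50}\big(1+(18\alpha\tau+C_1)\eta\big).
\]
It therefore extends to an entire function of $\tau$. A comparison of degrees shows that it is not a polynomial.

On the other hand, \eqref{affine} expresses $\xi$, $z$ and $m$ as affine functions of $(\tau,k)$. So \eqref{poly} reads $Q(\tau,k)=0$ for a polynomial $Q$. This polynomial is nonzero, since
\[
Q(\tau,0)=-25\alpha^2+\alpha(C_0-6\alpha\tau)(C_1+18\alpha\tau).
\]
Hence $\eta$ is algebraic. An entire algebraic function has polynomial growth and is therefore a polynomial. This is a contradiction.
\end{proof}

\begin{lemma}\label{key}
Let $\Gamma$ be a connected component of $\Sigma$. Then $h$ is constant on $\Gamma$. If this constant is nonzero, then $\Gamma$ is a connected component of $\partial\Omega$.
\end{lemma}

\begin{proof}
Step 1 (boundary values): On $I\times\Gamma$ we have $u=c(t)$ and $\partial_s^2u=\Delta u=f(c)-w$. By \eqref{bw}, $\nabla_y(f(c)-w)^2=0$, so $w=d(t)$ on $I\times\Gamma$. Consequently, on $I\times\Gamma$,
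\[
\partial_s^2u=a(t):=f(c)-d,\qquad\partial_s^2w=b(t):=c'+\alpha c .
\]
The functions $a$ and $b$ do not both vanish identically. Otherwise Lemma \ref{cauchy}, with $(D,E)=(u-c,w-d)$ and $q=u^2+uc+c^2-1$, would make $u$ trivial.

If $a\equiv0$, choose an open interval $I_0$ on which $b\ne0$, and set
\[
\varphi=\frac{w-d}b,\qquad\zeta=\frac{u-c}b .
\]
Otherwise choose $I_0$ on which $a\ne0$, and set
\[
\varphi=\frac{u-c}a,\qquad\zeta=\frac{w-d}a-k\varphi,\qquad k=\frac ba .
\]
In both cases $\varphi$ and $\zeta$ are smooth on $I_0\times\overline\Omega$. They satisfy the Neumann condition and $\nabla\varphi\wedge\nabla\zeta=0$. Along $\Gamma$ both are $O(s^2)$, and $\Delta\varphi=1+O(s^2)$ by \eqref{CHO}. Hence
\begin{equation}\label{phipsi}
\varphi=\psi+O(s^4),\qquad\sigma=s-\tfrac h6s^2+O(s^3),\qquad\psi^{j+1}=\varphi^{j+1}+O(s^{2j+4}).
\end{equation}

In Steps 2--5 we prove the following claim.
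\begin{enumerate}
\item[(C)] The function $h$ is constant on $\Gamma$. If it is nonzero, then there are $t_0\in I_0$ and an odd $j$ such that $[\zeta:\varphi]_j(t_0,\cdot)$ is a nonzero constant on $\Gamma$.
\end{enumerate}
Claim (C) holds whenever, at some time and for some $j\ge1$,
\begin{equation}\label{good}
\zeta=e_0\psi^{j+1}-e_1\psi^j\chi+O(s^{2j+4})\quad\text{with constants }e_0,e_1\text{ and }e_1\ne0 .
\end{equation}
Indeed, \eqref{psichi}, \eqref{phipsi} and $\varphi=\sigma^2/2$ then give $[\zeta:\varphi]_{2j+3}=\frac132^{1-j}e_1h$, and Lemma \ref{odd}(i) applies.

\medskip
Step 2 (order five): Let $a\equiv0$. Then $\Delta\zeta=(f(u)-f(c))/b-\varphi$. This gives first $\zeta=O(s^4)$, and then $\zeta=-\G\psi+O(s^6)$. By Lemma \ref{table}, \eqref{good} holds.

From now on, let $a\ne0$ on $I_0$, and put
\[
m=3c^2-1-k,\qquad\ell=\frac{a'}a+\alpha-km,\qquad\nu=kca .
\]
Inserting $u=c+a\varphi$ and $w=d+a(k\varphi+\zeta)$ in \eqref{CHO}, we obtain
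\begin{subequations}\label{sys}
\begin{align}
\Delta\varphi&=1+m\varphi+3ca\varphi^2+a^2\varphi^3-\zeta,\label{sysa}\\
\Delta\zeta&=\partial_t\varphi+\ell\varphi-3\nu\varphi^2-ka^2\varphi^3+k\zeta.\label{sysb}
\end{align}
\end{subequations}
Since $\psi$ does not depend on $t$, we have $\partial_t\varphi=O(s^4)$. Hence $\zeta=\ell\,\G\psi+O(s^6)$, and \eqref{good} holds unless $\ell\equiv0$ on $I_0$.

\medskip
Step 3 (order seven): Let $\ell\equiv0$, so that $\zeta=O(s^6)$. We apply $\G$ to \eqref{sys} and substitute repeatedly. The result is
\begin{align}
\varphi&=\psi+m\,\G\psi+m^2\G^2\psi+3ca\,\G\psi^2+O(s^8),\label{phiexp}\\
\zeta&=m'\G^2\psi-3\nu\,\G\psi^2+R+O(s^{10}),\label{zetaexp}
\end{align}
where
\[
R=(2m+k)m'\,\G^3\psi+3\big((ca)'-k\nu\big)\G^2\psi^2-6m\nu\,\G(\psi\G\psi)-ka^2\,\G\psi^3=O(s^8).
\]
By Lemma \ref{table}, $\zeta$ has the expansion in \eqref{good} with $j=2$ and $e_1=(m'-12\nu)/210$. So (C) holds unless $m'\equiv12\nu$ on $I_0$. We assume this identity in Steps 4 and 5.

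\medskip
Step 4 (order nine): Let $\nu\not\equiv0$, and shrink $I_0$ so that $\nu\ne0$ on it. Then $a,c,k$ satisfy the hypotheses of Lemma \ref{ode}. The series
\[
\Xi=12\,\G^2\psi-3\,\G\psi^2+\tfrac1{15}\psi^3
\]
does not depend on $t$, and $\Xi=O(s^8)$ by Lemma \ref{table}. The first two Taylor coefficients of $\sigma$ in \eqref{phipsi} do not depend on $t$ either. Therefore $\Theta:=[\Xi:\varphi]_9$ is a function of $y$ alone.

We have $\varphi^3=\psi^3+3m\psi^2\G\psi+O(s^{10})$. Together with \eqref{zetaexp} and Lemma \ref{table}, this gives
\begin{align*}
\zeta+\frac\nu{15}\varphi^3&=\nu\,\Xi+R+\frac{m\nu}5\psi^2\G\psi+O(s^{10})\\
&=\nu\,\Xi+e_0(t)\varphi^4-e_1(t)\psi^3\chi+O(s^{10}),
\end{align*}
where
\[
3780\,e_1=12(2m+k)\nu+15\big((ca)'-k\nu\big)-66m\nu-45ka^2+\tfrac{126}5m\nu .
\]
By \eqref{odes}, $(ca)'=ka^2+m\nu-2\alpha ca$. Hence
\[
3780\,e_1=-\tfrac95m\nu-3k\nu-30ka^2-30\alpha ca=-\tfrac35\nu K ,
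\]
with $K$ as in Lemma \ref{ode}. Since $\psi^3\chi=-\frac1{12}hs^9+O(s^{10})$, we conclude that
\[
[\zeta:\varphi]_9(t,y)=\nu(t)\Big(\Theta(y)-\frac{K(t)\,h(y)}{75600}\Big).
\]
By Lemma \ref{ode}, there are two times with different values of $K$. At both times the expression in parentheses is constant on $\Gamma$, by Lemma \ref{odd}(i). Subtracting shows that $h$ is constant. If $h\ne0$, the two constants differ, so one of them is nonzero. This proves (C).

\medskip
Step 5 (order eleven): Let $\nu=bc\equiv0$. Near a time with $b\ne0$ we would have $c=0$, and hence $b=c'+\alpha c=0$. So $b\equiv0$ and $k\equiv0$. Now $m'=0$ shows that $c$ is constant. Thus $\alpha c=0$, and $\ell=0$ gives $a'=-\alpha a$.

If $\alpha=0$, then $c$, $a$ and $d$ are constant. Lemma \ref{cauchy}, applied to $(\partial_tu,\partial_tw)$, would make $u$ trivial. Hence $\alpha>0$ and $c=0$, and \eqref{sys} becomes
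\[
\Delta\varphi=1-\varphi+a^2\varphi^3-\zeta,\qquad\Delta\zeta=\partial_t\varphi .
\]
By \eqref{phiexp}, $\partial_t\varphi=O(s^8)$, so $\zeta=O(s^{10})$. The time derivative of the first equation is then $\Delta\partial_t\varphi=-2\alpha a^2\psi^3+O(s^8)$. Therefore
\[
\zeta=-2\alpha a^2\,\G^2\psi^3+O(s^{12}),
\]
and \eqref{good} holds with $j=4$. Claim (C) is now proved in all cases.

\medskip
Step 6 (propagation): Let $h\ne0$ on $\Gamma$, take $t_0$ and $j$ from (C), and let $y_0\in\overline\Gamma$. By continuity, $\partial_s^2\varphi=1$ and $[\zeta:\varphi]_j\ne0$ at $(t_0,y_0)$. So $\partial_s^2\varphi>0$ and $[\zeta:\varphi]_j\ne0$ on a neighbourhood of $(t_0,y_0)$ in $I_0\times\partial\Omega$. By Lemma \ref{odd}(ii), $\nabla\varphi=0$ on this neighbourhood.

It follows that $\nabla u=0$ there. This is immediate if $\varphi=(u-c)/a$, and it follows from \eqref{bw} if $\varphi=(w-d)/b$. The function $t\mapsto\nabla u(t,y)$ is analytic, by Theorem \ref{wp}(iii) and the embedding $H^3(\Omega)\subset C^1(\overline\Omega)$. Hence $y_0\in\Sigma$.

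Thus the connected set $\overline\Gamma$ lies in $\Sigma$, and so $\overline\Gamma=\Gamma$. Being connected, open and closed, $\Gamma$ is a component of $\partial\Omega$.
\end{proof}

\subsection{Classification}
\begin{thm}\label{main}
Assume (A1) and (A2), and let $(v,u)$ be the strong solution of $(\mathcal P)$ with $\theta=0$. Suppose that $v$ vanishes in $\Omega$ on a time interval, or merely on a set of times with an accumulation point in $(0,\infty)$. Then $v\equiv0$, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $u=e^{-\alpha t}\bar u_0$;
\item[(b)] $\alpha=0$, $u$ does not depend on $t$, and $w$ is constant;
\item[(c)] $\Omega$ is a ball or a shell, and $u(t,\cdot)$ is radial about its centre for all $t$.
\end{enumerate}
Conversely, every smooth solution of \eqref{CHO} of type (a), (b) or (c) solves $(\mathcal P)$ with $v=\theta=0$.
\end{thm}

\begin{proof}
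Step 1: By analyticity in time, $v\equiv0$. A trivial solution is of type (a) or (b), because a harmonic function with zero normal derivative is constant. Assume therefore that $u$ is nontrivial.

Let $y_0\in\partial\Omega$ be a point at maximal distance from some fixed point. The second fundamental form is definite near $y_0$. Hence $h(y_0)\ne0$, and $y_0\in\Sigma$ by Lemma \ref{convex}. By Lemma \ref{key}, the component $\Gamma$ of $\partial\Omega$ through $y_0$ lies in $\Sigma$ and has constant mean curvature. A compact connected embedded hypersurface of constant mean curvature is a sphere, by Alexandrov's theorem \cite{Alex}; for $n=2$ this is elementary. We place the origin at the centre of $\Gamma$.

Step 2: Let $L=x_i\partial_j-x_j\partial_i$. This operator commutes with $\Delta$ and with the radial derivative, and it is tangent to $\Gamma$. On $\Gamma$, the functions $u$ and $w$ are spatially constant and have zero normal derivative. So Lemma \ref{cauchy} applies to $(D,E)=(Lu,Lw)$ with $q=f'(u)$. It gives
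\begin{equation}\label{radial}
x\wedge\nabla u=0\qquad\text{in }I\times\Omega .
\end{equation}

Step 3: We claim that every $y\in\partial\Omega$ with $y\cdot\vec n(y)\ne0$ is parallel to $\vec n(y)$. If not, $|x|$ has nonzero tangential gradient at $y$. By \eqref{radial} and (F), $u=Z(t,|x|)$ near $y$, and all the radii concerned occur at nearby boundary points. The Neumann condition then shows that $Z$ does not depend on $|x|$. Thus $\nabla u$ and $\nabla w$ vanish near $y$. Lemma \ref{cauchy}, applied to $(\partial_iu,\partial_iw)$, makes $u$ trivial. This contradiction proves the claim.

Now take any component of $\partial\Omega$, and consider the nonempty closed subset on which $|x|$ is maximal. Near each of its points we have $x\cdot\vec n\ne0$. By the claim, $|x|$ is locally constant on the boundary there, so the subset is also open. Hence every component of $\partial\Omega$ is a sphere centred at the origin. Since $\Omega$ is bounded and connected, it is a ball or a shell. By \eqref{radial}, $u$ is radial.

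For the converse, $u\nabla w$ vanishes in cases (a) and (b). In case (c) it is the gradient of a radial function, which is absorbed in the pressure.
\end{proof}

\begin{remark}
Smoothness of the boundary, nonlinearity of $f$ and the use of more than one instant are all needed. In a rectangular box, every solution of \eqref{CHO} that depends only on $(t,x_1)$ is hydrostatic. If $f$ is linear, every Neumann eigenfunction, multiplied by a suitable exponential in $t$, is hydrostatic in any domain. At a single instant, $u\nabla w$ is a gradient whenever $u$ is a Neumann eigenfunction. The form of the inertial term, on the other hand, is irrelevant: on a time interval where $v=0$, the Navier--Stokes version of $(\mathcal P)$ coincides with $(\mathcal P)$.
\end{remark}

\subsection{Persistent flow and the cost of control}\label{sec:cons}
Let $0<\kappa_1\le\kappa_2\le\cdots$ be the positive eigenvalues of $-\Delta_N$, and put
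\[
\alpha_*=\max_{j\ge1}\kappa_j(1-\kappa_j).
\]
This number is positive exactly when $\kappa_1<1$. That holds for every sufficiently large dilation of a given domain.

\begin{thm}\label{flow}
Assume (A1)--(A3), and let $\theta=0$.
\begin{enumerate}
\item[(i)] If $u_0$ is not constant, the times at which $v(t)=0$ have no accumulation point in $(0,\infty)$.
\item[(ii)] Either $(v(t),u(t))\to0$ in $\Y$ as $t\to\infty$, or
\begin{equation}\label{persist}
\limsup_{t\to\infty}\|v(t)\|>0\qquad\text{and}\qquad\int_0^\infty\|v(t)\|^2\,dt=\infty .
\end{equation}
In particular, every nonzero steady state has nonzero velocity.
\item[(iii)] If $\alpha\ge\alpha_*$, every solution tends to zero in $\Y$.
\item[(iv)] If $\alpha<\alpha_*$, then \eqref{persist} holds for all $U_0$ outside a meagre subset of $\Y$.
\end{enumerate}
\end{thm}

\begin{proof}
Step 1: Under (A3), only case (a) of Theorem \ref{main} is possible. This gives (i).

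For (ii), suppose that $\|v(t)\|\to0$. The orbit is precompact, by Theorem \ref{wp}(ii). Let $U_*=(0,u_*)$ be any $\omega$-limit point. By continuous dependence, $S(t)U_*$ is hydrostatic, so $u_*$ is constant. Its mean is $\lim e^{-\alpha t}\bar u_0=0$. Hence $U_*=0$, and $U(t)\to0$. Moreover, $\frac d{dt}\|v\|^2$ is bounded along the orbit. So $\int_0^\infty\|v\|^2dt<\infty$ also implies $\|v(t)\|\to0$. This proves (ii).

Step 2: Testing \eqref{Pb} by $u$ gives
\[
\frac12\frac d{dt}\|u\|^2+3\|u\nabla u\|^2=-\|\Delta u\|^2+\|\nabla u\|^2-\alpha\|u\|^2 .
\]
If $\alpha\ge\alpha_*$, an eigenfunction expansion shows that the right side is nonpositive. Then $\|u(t)\|$ converges, so $u\nabla u=0$ on the $\omega$-limit set. On that set $u$ is therefore constant, with mean zero. Hence $u(t)\to0$ in $H^3(\Omega)$, and $\N(U(t))\to0$ in $\X$. Duhamel's formula now gives (iii).

Step 3: For (iv) we use the standard invariant cone argument; compare \cite{Henry}. The derivative of $S(1)$ at $0$ is $e^{\mathcal L}$, where
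\[
\mathcal L=\operatorname{diag}(-\mu A,\,-\Delta_N^2-\Delta_N-\alpha)
\]
is self-adjoint in $\Y$. Its largest eigenvalue is $\gamma=\alpha_*-\alpha>0$. Let $\Pi$ be the corresponding eigenprojection, and let $\gamma'<\gamma$ be the next eigenvalue. Choose $\varepsilon>0$ such that
\[
\rho:=e^\gamma-2\varepsilon>\max\{1,e^{\gamma'}+2\varepsilon\}.
\]
Choose a closed ball $B$ about $0$ on which $S(1)-e^{\mathcal L}$ is $\varepsilon$-Lipschitz, and consider the open cone
\[
\mathcal C=\{Z\in\Y:\|Z-\Pi Z\|_\Y<\|\Pi Z\|_\Y\}.
\]
Suppose that two points of $B$ differ by $Z\in\mathcal C$. Then their images under $S(1)$ differ by some $\tilde Z$ with
\[
\|\Pi\tilde Z\|_\Y\ge\rho\|\Pi Z\|_\Y,\qquad\|\tilde Z-\Pi\tilde Z\|_\Y\le(e^{\gamma'}+2\varepsilon)\|\Pi Z\|_\Y .
\]
In particular $\tilde Z\in\mathcal C$. Since $\rho>1$, two points whose iterates all stay in $B$ cannot differ by an element of $\mathcal C$.

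For $i\ge1$, let $E_i$ be the closed set of data $U_0$ such that $S(j)U_0\in B$ for all integers $j\ge i$. Suppose that $E_i$ has an interior point $U_0$. By Lemma \ref{dense}, the derivative of $S(i)$ at $U_0$ maps some $Z$ into $\mathcal C$. For small $\delta>0$ we then have $U_0+\delta Z\in E_i$ and
\[
S(i)(U_0+\delta Z)-S(i)U_0\in\mathcal C,
\]
which we have just excluded. So each $E_i$ is nowhere dense. Every datum whose solution tends to zero lies in $\bigcup_iE_i$, and (iv) follows from (ii).
\end{proof}

We finally return to the functional \eqref{cost}. The bound on $\theta$ in part (ii) below holds under the box constraints of \cite{Kundu}, provided that the boxes are bounded independently of $T$.

\begin{thm}\label{control}
Assume (A1)--(A3), and let $v_d=0$ and $\beta>0$.
\begin{enumerate}
\item[(i)] Let $u_0$ be nonconstant and $T>0$. Then the infimum of $J$ over all controls $\theta\in L^2(0,T;\mathcal H)$ and all targets $u_d\in L^2((0,T)\times\Omega)$ is positive.
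\item[(ii)] Fix $U_0$ and $M,\delta>0$. There are $\varepsilon,T_0>0$ such that
\[
J(\theta)\ge\varepsilon\,(T-T_0)
\]
for every horizon $T$, every control with $\|\theta(t)\|\le M$ a.e., and every target with $\|u_d(t)\|\ge\delta$ a.e.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that the infimum in (i) is zero. Then there are controls $\theta_i\to0$ whose velocities $v_i$ tend to zero, both in $L^2(0,T;\mathcal H)$. By Theorem \ref{wp}(i), the unforced solution has $v=0$ on $(0,T)$. This contradicts Theorem \ref{flow}(i).

For (ii), extend the controls by zero after time $T$. It suffices to find $\varepsilon>0$ and $j_0$ such that each interval $[j,j+1]\subset[0,T]$ with integer $j\ge j_0$ contributes at least $\varepsilon$ to $J$. Suppose that this fails. Then there are integers $j_i\to\infty$, controls $\theta_i$ and targets $u_{d,i}$ for which the contribution of $[j_i,j_i+1]$ tends to zero.

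Let $U_i=(v_i,u_i)$ be the corresponding states. By Theorem \ref{wp}(ii), a subsequence of $U_i(j_i)$ converges in $\Y$ to some $U_*$. Since $\theta_i(j_i+\cdot)\to0$ in $L^2(0,1;\mathcal H)$, we have
\[
U_i(j_i+\cdot)\to S(\cdot)U_*\qquad\text{in }C([0,1];\Y).
\]
The limit has zero velocity, and its order parameter has zero mean. By Theorem \ref{main}, it vanishes. Hence $\|u_i-u_{d,i}\|\ge\delta/2$ a.e. on $[j_i,j_i+1]$ for large $i$. This contradicts the choice of the sequence.
\end{proof}

\begin{remark}
Both parts of (A3) are needed in Theorem \ref{control}(i). If $\alpha=0$, $v_0=0$ and $u_d=u_0$ is an equilibrium, then $J(0)=0$ for every $T$. The same holds in a ball or a shell if $v_0=0$ and $u_d$ is the solution of \eqref{CHO} with radial datum $u_0$.
\end{remark}

\section*{Future scope}
The constant $\varepsilon$ in Theorem \ref{control} comes from a compactness argument. It would be useful to estimate it in terms of the distance of $\Omega$ from balls and shells. Lemma \ref{ode} and the degenerate cases of Lemma \ref{key} use the explicit form of $f$ and of the term $\alpha u$. Logarithmic potentials and reaction terms $\alpha(u-u_*)$ with $u_*\ne0$ are therefore not covered here.

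\begin{thebibliography}{99}
\bibitem{Ale} G. Alessandrini, Matzoh ball soup: a symmetry result for the heat equation, J. Analyse Math. 54 (1990), 229--236.
\bibitem{Alex} A. D. Alexandrov, A characteristic property of spheres, Ann. Mat. Pura Appl. 58 (1962), 303--315.
\bibitem{BT} C. Bardos, L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973), 10--25.
\bibitem{BGM} S. Bosia, M. Grasselli, A. Miranville, On the longtime behavior of a 2D hydrodynamic model for chemically reacting binary fluid mixtures, Math. Methods Appl. Sci. 37 (2014), 726--743.
\bibitem{CH} R. G. Casten, C. J. Holland, Instability results for reaction diffusion equations with Neumann boundary conditions, J. Differential Equations 27 (1978), 266--273.
\bibitem{CP} L. Cavallina, A. Pinamonti, A discrete-time overdetermined problem for the heat equation, arXiv:2604.20430.
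\bibitem{Datt} C. Datt, J. Bauermann, N. B. Budanur, F. J\"ulicher, Fluid flow and spatiotemporal chaos in chemically active emulsions, arXiv:2509.15526.
\bibitem{EHSX} T. M. Elgindi, Y. Huang, A. R. Said, C. Xie, A classification theorem for steady Euler flows, arXiv:2408.14662.
\bibitem{FY} K. Furtado, J. M. Yeomans, Lattice Boltzmann simulations of phase separation in chemically reactive binary fluids, Phys. Rev. E 73 (2006), 066124.
\bibitem{GK} S. Guerrero, K. Kassab, Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$, J. Math. Pures Appl. 121 (2019), 135--161.
\bibitem{HW} J. He, H. Wu, On a Navier--Stokes--Cahn--Hilliard system for viscous incompressible two-phase flows with chemotaxis, active transport and reaction, arXiv:2212.06613.
\bibitem{Henry} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Lecture Notes in Math. 840, Springer, 1981.
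\bibitem{Kundu} A. Kundu, An optimal control problem for Stokes--Cahn--Hilliard--Oono equations with regular potential, arXiv:2605.09207.
\bibitem{MS} R. Magnanini, S. Sakaguchi, Matzoh ball soup: heat conductors with a stationary isothermic surface, Ann. of Math. 156 (2002), 931--946.
\bibitem{MT} A. Miranville, R. Temam, On the Cahn--Hilliard--Oono--Navier--Stokes equations with singular potentials, Appl. Anal. 95 (2016), 2609--2624.
\bibitem{OP} Y. Oono, S. Puri, Computationally efficient modeling of ordering of quenched phases, Phys. Rev. Lett. 58 (1987), 836--839.
\bibitem{SS} J.-C. Saut, B. Scheurer, Unique continuation for some evolution equations, J. Differential Equations 66 (1987), 118--139.
\bibitem{Serrin} J. Serrin, A symmetry problem in potential theory, Arch. Rational Mech. Anal. 43 (1971), 304--318.
\bibitem{Temam} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.
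\end{thebibliography}

\end{document}
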